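# Equilibrium Strategies for Graph-Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph-structured bandit of Saber, Ménard and Maillard (2020), one learner chooses arms for users whose mean rewards differ by at most known weights $\omega_{b,c}$. The optimal learner makes some users explore for the benefit of others. We ask what regret is achievable when each user chooses its own arms, sees everybody's samples, minimizes its own asymptotic regret, and insists on being consistent whatever the others do. We show that an equilibrium exists if and only if all off-diagonal weights are positive. In that case the exploration rates that occur in equilibrium form an explicit polytope, given by the usual information constraints and one budget per user. A single subgame-perfect profile, built on the IMED index, attains the cheapest point of this polytope without knowing the configuration or the frequencies of the users. Selfishness costs nothing for identical users in nested clusters. In contrast, tightening a single weight can multiply the regret of every equilibrium by a factor linear in the number of users. In a random cluster of $m$ users, only $\Theta(\sqrt m)$ of them pay for exploration.

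## 1 Introduction

The multi-armed bandit problem (Robbins, 1952) models a learner who pays for information by trying actions that may be poor. We consider the contextual version of Saber, Ménard and Maillard (2020), cited below as SMM. It has a finite set $\mathcal A$ of at least two arms, a finite set $\mathcal B$ of users, and an unknown configuration $\nu$ of Bernoulli distributions with means $\mu_{a,b}\in(0,1)$. In round $t$ a user $b_t$ arrives, an arm $a_t$ is pulled, and a reward with mean $\mu_{a_t,b_t}$ is drawn. A known matrix $\omega$ bounds the differences between users, so the samples of one user inform the others. The regret of user $b$ and the total regret are

$$R_b(\nu,T)=\mathbb E_\nu\Big[\sum_{t\le T:\ b_t=b}\big(\max_a\mu_{a,b}-\mu_{a_t,b}\big)\Big],\qquad R(\nu,T)=\sum_bR_b(\nu,T).$$

**Centralized bandits.** Lai and Robbins (1985) found the optimal coefficient of $\log T$ for independent arms, and Graves and Lai (1997) extended it to structured problems. Matching strategies are known for Lipschitz structures (Magureanu et al., 2014) and for broad classes of others (Combes et al., 2017; Degenne et al., 2020). For the graph structure, SMM express the coefficient $C^\star_\omega$ as a linear program. They attain it, under uniqueness assumptions, by extending the IMED strategy of Honda and Takemura (2015). In all these works one learner controls every pull.

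**Strategic exploration.** Free riding on other people's experiments is a classical subject in Bayesian models with discounting (Bolton and Harris, 1999; Keller et al., 2005), where punishments can reduce it (Hörner et al., 2022). In the regret framework, Celis and Salehi (2017) raise the question of equilibrium regret for a network of agents facing one common bandit. Jung et al. (2020) show that an agent who watches a UCB learner on the same bandit can have bounded regret. Baek and Farias (2021) divide the asymptotic cost of exploration among groups by Nash bargaining, with a central learner enforcing the division. The one-shot analogue of our problem is the network public goods game of Bramoullé and Kranton (2007). We know of no earlier description of equilibria at the level of Graves–Lai constants.

**Goal.** In the program of SMM each user owns some of the variables, namely its pulls, and some of the constraints, namely the evidence it needs. The solution may order a user to keep pulling an arm that it has long since ruled out. We want to know what replaces $C^\star_\omega$ when users can refuse.

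**Outline and contributions.** Section 2 identifies the largest regret that consistent users can impose on another user. This gives a polytope $\mathcal E_\omega$ and a lower bound $C^{\rm eq}_\omega$ for every equilibrium (Corollary 6). Section 3 contains the main result, Theorem 9: every point of $\mathcal E_\omega$ arises in a subgame-perfect equilibrium, and one such equilibrium attains $C^{\rm eq}_\omega$ on all configurations at once. Corollary 10 shows that positive weights, a harmless normalization for a central learner, are exactly what is needed for an equilibrium to exist. Section 4 compares $C^{\rm eq}_\omega$ with $C^\star_\omega$. All proofs are in the appendices.

### 1.1 Setting

We use the uncontrolled scenario of SMM, in which the sequence $(b_t)$ is deterministic. It is *admissible*, with log-frequencies $\beta\in(0,1]^{\mathcal B}$, if the number $N_b(T)$ of visits of each user stays between two positive multiples of $T^{\beta_b}$ for large $T$. Round robin gives $\beta=\mathbf 1$.

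The arm $a_t$ is chosen by user $b_t$. All past users, arms and rewards are public. A *strategy* of a user maps this history to a distribution over arms, and a *profile* gives one strategy per user. Users know $\omega$, but neither $\nu$ nor the arrival sequence.

### 1.2 Graph structure

The matrix $\omega\in[0,1]^{\mathcal B\times\mathcal B}$ is symmetric, has zero diagonal and satisfies the triangle inequality. It *separates users* if $\omega_{b,c}>0$ for all $b\ne c$. Let $\overline{\mathcal D}_\omega$ be the set of configurations with $|\mu_{a,b}-\mu_{a,c}|\le\omega_{b,c}$ for all $a,b,c$.

Put $\mu_b^\star=\max_a\mu_{a,b}$ and $\Delta_{a,b}=\mu^\star_b-\mu_{a,b}$. As in SMM, regret constants are stated on the set $\mathcal D_\omega\subset\overline{\mathcal D}_\omega$ of configurations such that $\mu_{a,c}\ne\mu_b^\star-\omega_{b,c}$ for all $c$ whenever $\Delta_{a,b}>0$. We make no uniqueness assumption on optimal arms or on solutions of linear programs.

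### 1.3 Notations

Let $N_{a,b}(t)$ and $\hat\mu_{a,b}(t)$ be the number of pulls and the empirical mean of the couple $(a,b)$. Let $S_a=\{b:\Delta_{a,b}>0\}$. Write $\mathrm{kl}$ for the Bernoulli divergence, and set $\mathrm{kl}^+(x|u)=\mathrm{kl}(x|u)$ if $x<u$ and $0$ otherwise. Define

$$K^a_{b,c}=\mathrm{kl}^+(\mu_{a,c}\,|\,\mu^\star_b-\omega_{b,c}),\qquad J_{a,b}(t)=\sum_cK^a_{b,c}N_{a,c}(t).$$

We call $J_{a,b}$ the *evidence* of user $b$ against arm $a$.

Since $\mu_b^\star-\omega_{b,c}\le\mu_c^\star$, we have $K^a_{b,c}\le K^a_{c,c}$. In particular the columns outside $S_a$ vanish. For $c\in S_a$ the inequality is strict if $\omega_{b,c}>0$ and $\mu^\star_b\le\mu^\star_c$. Hence

$$K^a_{b,c}K^a_{c,b}<K^a_{b,b}K^a_{c,c}\qquad\text{if }b,c\in S_a\text{ and }\omega_{b,c}>0.\tag{1}$$

A *rate vector* is an $n\in\mathbb R_+^{\mathcal A\times\mathcal B}$ that vanishes on optimal couples. Its *cost* is $\sum\Delta_{a,b}n_{a,b}$, and $n_a$ denotes $(n_{a,b})_b$. The constant $C^\star_\omega(\beta,\nu)$ of SMM is the least cost subject to

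$$(K^an_a)_b\ge\beta_b\qquad\text{for all }a\text{ and all }b\in S_a.\tag{2}$$

## 2 Regret lower bound

We apply the consistency requirement of SMM to each user separately, treating the other users as part of its environment.

**Definition 1 (Safe strategy).** A strategy of user $b$ is *safe* if $R_b(\nu,T)=o(T^\gamma)$ for every $\gamma>0$, every $\nu\in\overline{\mathcal D}_\omega$, every admissible sequence and all strategies of the other users.

For example, running UCB1 (Auer et al., 2002) on one's own samples is safe.

**Definition 2 (Equilibrium).** A profile of safe strategies is an *equilibrium* if, for every admissible sequence and every $\nu\in\mathcal D_\omega$, no user $b$ can decrease $\limsup_TR_b(\nu,T)/\log T$ by switching to another safe strategy. It is *perfect* if it induces an equilibrium of the game started from any finite history.

No prior is involved. A deviation that helps on a single configuration is enough to break an equilibrium.

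The idea behind the bound is as follows. Suppose that $b$ commits to pulling arm $a$ exactly $z\log T$ times. The other users are safe, so they must still collect their own evidence, and some of it reaches $b$. The worst they can do is to collect it in the way least useful to $b$.

**Definition 3 (Holdout rate).** For $b\in S_a$ and $z\ge0$, let

$$g_{a,b}(z)=\min\big\{(K^an)_b:\ n\in\mathbb R_+^{S_a},\ n_b=z,\ (K^an)_c\ge\beta_c\ \ \forall c\in S_a\setminus\{b\}\big\}.\tag{3}$$

The *holdout rate* of $(a,b)$ is $v_{a,b}=\min\{z\ge 0:g_{a,b}(z)\ge\beta_b\}$. The *budget* of $b$ is $V_b=\sum_{a:\,b\in S_a}\Delta_{a,b}v_{a,b}$.

The function $g_{a,b}$ is finite, convex and piecewise linear, and $g_{a,b}(z)\ge K^a_{b,b}z$. So $v_{a,b}$ is at most the Lai–Robbins rate $\beta_b/K^a_{b,b}$. If $g_{a,b}(0)\ge\beta_b$, then $v_{a,b}=0$. Otherwise $g_{a,b}$ crosses the level $\beta_b$ exactly once, by convexity, and

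$$v_{a,b}=\max\big\{n_b:\ n\in\mathbb R_+^{S_a},\ (K^an)_b\le\beta_b,\ (K^an)_c\ge\beta_c\ \ \forall c\in S_a\setminus\{b\}\big\}.\tag{4}$$

The first ingredient is the one-user form of the lower bound of SMM.

**Proposition 4 (Lower bounds on evidence).** Fix a profile and an admissible sequence. Suppose that $R_b(\nu',T)=o(T^\gamma)$ for all $\gamma>0$ and $\nu'\in\overline{\mathcal D}_\omega$. Then for $\nu\in\mathcal D_\omega$ and every $a$ with $b\in S_a$, almost surely $\liminf_TJ_{a,b}(T)/\log T\ge\beta_b$.

The second says that the commitment can be made without giving up safety.

**Proposition 5 (Every user can hold out).** Fix $\nu\in\mathcal D_\omega$, an admissible sequence and safe strategies for the users other than $b$. For every $\varepsilon>0$, user $b$ has a safe strategy with $\limsup_TR_b(\nu,T)/\log T\le V_b+\varepsilon$.

Let $\mathcal E_\omega(\beta,\nu)$ be the polytope of rate vectors that satisfy (2) and

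$$\sum_a\Delta_{a,b}\,n_{a,b}\le V_b\qquad\text{for all }b.\tag{5}$$

Let $C^{\rm eq}_\omega(\beta,\nu)$ be the least cost of a point of this polytope. Computing it takes two linear programs per sub-optimal couple, and one more.

**Corollary 6 (Lower bounds on the regret).** In every equilibrium, for every admissible sequence and $\nu\in\mathcal D_\omega$, the ratios $\mathbb E_\nu[N_{a,b}(T)]/\log T$ of the sub-optimal couples are bounded and all their limit points lie in $\mathcal E_\omega(\beta,\nu)$. In particular,

$$\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge C^{\rm eq}_\omega(\beta,\nu).$$

The budgets might be too small to pay for (2), since each user might be able to live off the others. Inequality (1) rules this out.

**Proposition 7 (The budgets suffice).** If $\omega$ separates users, then $\mathcal E_\omega(\beta,\nu)\ne\emptyset$ for all $\beta$ and $\nu$.

## 3 IMED type strategies for selfish users

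In this section, up to Corollary 10, $\omega$ separates users.

### 3.1 The guarded rule

Call $a$ a *leader* of $b$ if $\hat\mu_{a,b}=\hat\mu^\star_b:=\max_{a'}\hat\mu_{a',b}$. The index of SMM is $I_{a,b}=\log N_{a,b}$ for a leader. For any other arm it is

$$I_{a,b}=\sum_{c:\ N_{a,c}>0,\ \hat\mu_{a,c}<\hat\mu^\star_b-\omega_{b,c}}\Big[N_{a,c}\,\mathrm{kl}(\hat\mu_{a,c}|\hat\mu^\star_b-\omega_{b,c})+\log N_{a,c}\Big].$$

Given nondecreasing *quotas* $Q_{a,b}\ge1$, the *guarded rule* of user $b$ is the following. If some arm has $N_{a,b}<Q_{a,b}$, pull the first such arm (a *quota pull*). Otherwise pull the first arm of minimal index (an *index pull*). The index provides safety, and the quotas determine who explores.

### 3.2 Plans

The quotas are built from three kinds of vectors.

- A *selection* $\phi$ is a nonnegative semi-algebraic function of $(K,\Delta,\beta)$ whose value lies in $\mathcal E_\omega(\beta,\nu)$ for all $\beta$ and $\nu\in\mathcal D_\omega$. The main example is the *cheapest selection*, which returns the least-norm point of minimal cost.
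- The vector $\underline n^{a,b}$ is the least-norm minimizer of (3) at $z=0$. This program involves only the columns $c\in S_a\setminus\{b\}$, and we use it whether or not $b\in S_a$.
- The vector $\overline n^{a,b}$ is the least-norm maximizer of (4).

We extend these vectors by zero, and set them to zero when the program is undefined or has no solution. Least-norm solutions are semi-algebraic by the Tarski–Seidenberg theorem.

We regard all of them as functions of $\theta=(\mu,y,\beta)$, where $y_b\in(0,1)$ stands for $\mu^\star_b$. Then $\overline n^{a,b}$ depends only on $((\mu_{a,c})_c,y,\beta)$. The same holds for $\underline n^{a,b}$, which moreover does not depend on $\mu_{a,b}$. These functions can be discontinuous, so we smooth them, following an idea of Le Cam and Schwartz (1960).

**Lemma 8 (Smoothing).** Let $f$ be one of these functions. There are maps $f_k$ of the same coordinates, defined for all real arguments and with entries in $[0,\log k]$, such that for every $\theta$,

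$$\sup_{\|\theta'-\theta\|_\infty\le k^{-1/8}}\|f_k(\theta')-f(\theta)\|_\infty\to0.$$

### 3.3 The IMED-GS$^{\rm eq}$ profile

For $k,j\ge1$ let $T_k=\lfloor e^k\rfloor$ and $\kappa_j=2^{j^2}$, and let $T_0=\kappa_0=0$. *Stage* $k$ consists of the rounds in $(T_{k-1},T_k]$. *Epoch* $j$ consists of the stages in $(\kappa_{j-1},\kappa_j]$.

At time $T_{k-1}$ everybody computes $\hat\theta_k=(\hat\mu,\hat y,\hat\beta)$. Here $\hat y_b$ is the empirical mean of the most pulled arm of $b$, and $\hat\beta_b=\log N_b(T_{k-1})/\log T_{k-1}$. Undefined entries are set to zero.

> **Algorithm 1: IMED-GS$^{\rm eq}(\phi)$, run by every user.** Set $Q^0=0$. Each stage is *cooperative* unless step 4 has placed it under a sanction. In stage $k$:
>
> 1. If the stage is cooperative, set $p^k=\phi_k(\hat\theta_k)$.
> 2. If it is under a sanction against $b$, treat each arm $a$ separately. Call the stage *paid* for $a$ if $N_{a,b}(T_{k-1})\ge Q^{k-1}_{a,b}$. Set $p^k_a=\overline n^{a,b}_k(\hat\theta_k)$ if it is paid, and $p_a^k=\underline n^{a,b}_k(\hat\theta_k)$ otherwise.
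> 3. Follow the guarded rule with the quotas $Q^k_{a,c}=\sqrt k+\sum_{i\le k}p^i_{a,c}$.
> 4. If the stage is cooperative, lies in epoch $j$, and some user departs from step 3, sanction the first such user from stage $k+1$ to the end of epoch $2j$.

**Comparison with other strategies.** With all quotas equal to one, the guarded rule is essentially the strategy IMED-GS$_2$ of SMM. Tracking the solution of a program is borrowed from Combes et al. (2017) and SMM. Finite sanctions go back to the folk theorem of Aumann and Shapley (1994).

The new element is step 2. The punishers cannot stop exploring, because they must remain safe. If they always used $\overline n^{a,b}$, a refusal by $b$ could leave them short of evidence. If they always used $\underline n^{a,b}$, user $b$ could get by with less than $v_{a,b}$. Switching between the two solves both problems.

### 3.4 Asymptotic optimality among equilibria

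**Theorem 9 (Main result).** Suppose that $\omega$ separates users, and let $\phi$ be a selection. Then IMED-GS$^{\rm eq}(\phi)$ is a perfect equilibrium. For every admissible sequence, every $\nu\in\mathcal D_\omega$ and every sub-optimal couple,

$$N_{a,b}(T)/\log T\to\phi_{a,b}(K,\Delta,\beta)\quad\text{almost surely and in }L^1.$$

In particular, the cheapest selection gives

$$\lim_{T\to\infty}\frac{R(\nu,T)}{\log T}=C^{\rm eq}_\omega(\beta,\nu)$$

for all these sequences and configurations.

Changing a selection at one point to any other element of the polytope gives another selection. Together with Corollary 6, the theorem therefore shows that $\mathcal E_\omega(\beta,\nu)$ is exactly the set of equilibrium rate vectors.

**Corollary 10 (Existence).** An equilibrium exists if and only if $\omega$ separates users.

**Discussion.** Two users who are known to be identical can each hold out for zero exploration, and these claims are incompatible. Any positive weight between them removes the conflict.

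The proof of Theorem 9 excludes more deviations than Definition 2 requires. It covers every strategy whose regret is subpolynomial on $\overline{\mathcal D}_\omega$ against the given profile.

Our notion of equilibrium ignores gains of order $o(\log T)$, and the profile is not designed for moderate horizons. We do not treat coalitions or falsified rewards.

## 4 Illustrations

In this section $\beta=\mathbf 1$, and $\omega_\alpha$ is the one-cluster matrix of SMM, with all off-diagonal weights equal to $\alpha$.

**Nested clusters.** The cluster matrices of SMM are *ultrametric*, meaning that $\omega_{b,c}\le\max(\omega_{b,d},\omega_{d,c})$ for all $b,c,d$.

**Proposition 11 (Selfishness can be free).** Let $\omega$ be ultrametric and separate users. If all users have the same means under $\nu\in\mathcal D_\omega$, then every equilibrium satisfies $R(\nu,T)/\log T\to C^\star_\omega(\mathbf 1,\nu)$.

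Thus under $\omega_\alpha$ with $\alpha>0$, every equilibrium is optimal on such configurations. At $\alpha=0$ there is no equilibrium at all.

**Fixed configurations.** For a central learner, smaller valid weights can only help. This fails for selfish users, by a factor of the largest possible order.

**Proposition 12 (Better weights can hurt).**

(i) If all means lie in $[1/4,3/4]$, every equilibrium has $\limsup R(\nu,T)/\log T\le\frac43|\mathcal B|\,C^\star_\omega(\mathbf 1,\nu)$.

(ii) Take two arms, two *hubs* with means $(0.3,0.4)$, and $m$ *leaves* with means $(0.5,0.6)$. Under $\omega_{0.23}$, every equilibrium has $\lim R/\log T<10$. If the weight between the hubs is lowered to $0.01$, every equilibrium has $\liminf R/\log T>2m$, although $C^\star_\omega$ stays below $10$.

Related effects are known for added links in one-shot public goods games (Bramoullé and Kranton, 2007) and for added information in routing (Acemoglu et al., 2018).

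Call a rate vector *static* if it satisfies (2), with equality wherever $n_{a,b}>0$. These are the Nash equilibria of the one-shot game in which each user buys just enough to complete its own evidence. They can be far worse than $C^{\rm eq}_\omega$.

**Proposition 13 (Sanctions help).** For every $m$ there is an instance with $m+3$ users in which $C^{\rm eq}_\omega<13$, while every static rate vector costs more than $m/2$.

**Random configurations.** Take two arms, $m$ users and $\omega=\omega_\alpha$ with $\alpha>0$. Draw all means independently, $x_b=\mu_{1,b}$ uniformly in $[x_0,x_0+\alpha]$ and $y_b=\mu_{2,b}$ uniformly in $[y_0,y_0+\alpha]$. Assume $x_0>0$ and $x_0+2\alpha<y_0<1-\alpha$.

**Proposition 14 (A square-root law).** There are constants $c,C>0$, depending only on $(x_0,y_0,\alpha)$, such that the following holds with probability tending to one as $m\to\infty$.

(i) Every $n\in\mathcal E_\omega(\mathbf 1,\nu)$ has between $c\sqrt m$ and $C\sqrt m$ nonzero entries. All of them belong to users with $y_b\le y_0+C/\sqrt m$.

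(ii) $1+c\le C^{\rm eq}_\omega/C^\star_\omega\le C$.

So the users whose best arm is worst pay for everybody, whether or not they are efficient explorers.

## Appendix A. Notations and reminders

Each couple has an independent table of i.i.d. rewards, whose $s$-th entry is returned at its $s$-th pull. We write $\hat\mu^s_{a,b}$ for the mean of the first $s$ entries.

Starting the game from a finite history fixes finitely many pulls and table entries. Fixing entries is conditioning on an event of positive probability. It preserves almost sure statements and integrability, multiplies probability bounds by a constant, and shifts log-likelihood ratios by a constant. The arguments below therefore apply from any finite history.

For an admissible sequence there is an integer $L$ such that, for all large $k$,

$$\text{every user arrives at least }k^2\text{ times in }(T_{k-L},T_k].\tag{6}$$

Indeed, this number of arrivals is at least $c\,e^{\beta_bk}-C\,e^{\beta_b(k-L)}$ for constants $c,C>0$.

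We also use that UCB1, run on fresh samples for at most $T$ rounds, has expected regret $O(\log T)$ on any fixed Bernoulli bandit.

## Appendix B. Proofs related to the regret lower bound (Section 2)

### B.1 Proof of Proposition 4

We use the change of measure of SMM. Fix $\eta\in(0,1)$. Define $\nu'$ by $\mu'_{a,c}=\max(\mu_{a,c},\,\mu_b^\star+\epsilon-\omega_{b,c})$, leaving the other arms unchanged. A maximum of two $1$-Lipschitz functions is $1$-Lipschitz, so $\nu'\in\overline{\mathcal D}_\omega$ for small $\epsilon>0$. Under $\nu'$, arm $a$ is the only optimal arm of $b$.

Since $\nu\in\mathcal D_\omega$, for small $\epsilon$ only the couples $(a,c)$ with $K^a_{b,c}>0$ change, and $\mathrm{kl}(\mu_{a,c}|\mu'_{a,c})\le(1+\eta)K^a_{b,c}$. Let $\Lambda_T$ be the log-likelihood ratio of $\nu$ to $\nu'$ after $T$ rounds. The strong law applied to each table gives, almost surely,

$$\Lambda_T\le(1+2\eta)J_{a,b}(T)+O(1).$$

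Writing $N=N_b(T)$, we have

$$\mathbb P_\nu\big(\Lambda_T\le(1-\eta)\log N\big)\le\mathbb P_\nu\big(N_{a,b}(T)\ge N/2\big)+N^{1-\eta}\,\mathbb P_{\nu'}\big(N_{a,b}(T)<N/2\big).$$

By Markov's inequality and the assumption on $R_b$, the right side is at most $N^{-\eta+o(1)}$. This is summable along $T=T_k$. The Borel–Cantelli lemma gives

$$\liminf_kJ_{a,b}(T_k)/k\ge\beta_b(1-\eta)/(1+2\eta).$$

Since $J_{a,b}$ is nondecreasing and $\eta$ is arbitrary, the claim follows. ∎

### B.2 Proof of Proposition 5

In this proof $K$, $J$ and $v$ always refer to the fixed pair $(\beta,\nu)$, which is built into the deviation. Let $\mathcal A^\star$ be the set of optimal arms of $b$ under $\nu$.

**Step 1: a stubborn strategy.** At a visit at time $t$, let $b$ pull an arm $a\notin\mathcal A^\star$ with $N_{a,b}<v_{a,b}\log t$ if there is one. At its other visits, let $b$ run UCB1 restricted to $\mathcal A^\star$. By (6), $N_{a,b}(T)/\log T\to v_{a,b}$ for $a\notin\mathcal A^\star$.

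The other users are safe, so Proposition 4 applies to each of them. Fix $a\notin\mathcal A^\star$ and $\eta>0$. Almost surely, for large $T$, the vector $n_c=(1+\eta)N_{a,c}(T)/\log T$, $c\in S_a$, is feasible in (3) with $z=n_b$. Hence

$$(1+\eta)\liminf_TJ_{a,b}(T)/\log T\ge g_{a,b}\big((1+\eta)v_{a,b}\big).$$

Letting $\eta\to0$ and using $g_{a,b}(v_{a,b})\ge\beta_b$, we get $\liminf J_{a,b}(T)/\log N_b(T)\ge1$ almost surely.

**Step 2: an alarm.** Fix $\epsilon>0$. By Egorov's theorem and Hoeffding's inequality, there are a deterministic sequence $\eta_t\to0$ and a constant $M$ with the following property. With probability at least $1-\epsilon$, at all times at which the terms are defined,

$$J_{a,b}(t)\ge(1-\eta_t)\log N_b(t)\quad\forall a\notin\mathcal A^\star,\qquad|\hat\mu_{a,c}(t)-\mu_{a,c}|\le MN_{a,c}(t)^{-1/4}\quad\forall a,c.\tag{7}$$

Let $\tau$ be the first time at which (7) fails. The deviation follows the stubborn strategy up to $\tau$ and then runs a fresh UCB1 on all arms. Under $\nu$ we have $\mathbb P_\nu(\tau<\infty)\le\epsilon$. Therefore $\limsup R_b/\log T\le V_b+C_\nu\epsilon$, where $C_\nu$ does not depend on $\epsilon$.

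**Step 3: the deviation is safe.** Take any $\nu'\in\overline{\mathcal D}_\omega$, any admissible sequence and any opponents. The rounds after $\tau$ cost $O(\log T)$, and so do the earlier pulls outside $\mathcal A^\star$. If $\mathcal A^\star$ contains an arm that is optimal for $b$ under $\nu'$, the remaining pulls also cost $O(\log T)$.

Suppose that it contains none. The log-likelihood ratio of $\nu$ to $\nu'$ is

$$\Lambda_t=\sum_{a,c}N_{a,c}(t)\big[\mathrm{kl}(\mu_{a,c}|\mu'_{a,c})+\lambda_{a,c}(\hat\mu_{a,c}(t)-\mu_{a,c})\big],$$

where the constant $\lambda_{a,c}$ vanishes if $\mu_{a,c}=\mu'_{a,c}$. By (7), for every $\delta>0$ there is a constant $C_\delta$ such that, on $\{\tau>t\}$,

$$\Lambda_t\ge(1-\delta)\sum_{a,c}N_{a,c}(t)\,\mathrm{kl}(\mu_{a,c}|\mu'_{a,c})-C_\delta.$$

There are two cases.

- Every arm of $\mathcal A^\star$ has $\mu'_{a,b}\ne\mu^\star_b$. These arms have received $N_b(t)-O(\log t)$ pulls, so the sum is at least a positive multiple of $N_b(t)$ for large $t$.
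- Some arm of $\mathcal A^\star$ keeps its mean $\mu_b^\star$. Then some $a\notin\mathcal A^\star$ has $\mu'_{a,b}>\mu_b^\star$, so $\mu'_{a,c}>\mu^\star_b-\omega_{b,c}$ for all $c$. Hence $\mathrm{kl}(\mu_{a,c}|\mu'_{a,c})\ge(1+\gamma)K^a_{b,c}$ for all $c$ and some $\gamma>0$. By (7), the sum is at least $(1+\gamma)(1-\eta_t)\log N_b(t)$.

In both cases, taking $\delta$ small, $\Lambda_t\ge\log N_b(t)$ on $\{\tau>t\}$ for all large $t$. Thus

$$\mathbb P_{\nu'}(\tau>t)=\mathbb E_\nu[e^{-\Lambda_t}\mathbf 1_{\tau>t}]\le1/N_b(t).$$

Summing over the visits of $b$, the expected number of its visits up to $\min(\tau,T)$ is $O(\log T)$. ∎

### B.3 Proof of Corollary 6

Proposition 5 and the equilibrium property give $\limsup R_b/\log T\le V_b$ for each $b$. This proves boundedness and (5). Proposition 4 and Fatou's lemma give (2). ∎

### B.4 Proof of Proposition 7

Fix an arm and drop it from the notation. It suffices to find $n\in\mathbb R^S_+$ with $Kn\ge\beta$ and $n\le v$ on $S$. Let $F=\{b\in S:g_b(0)\ge\beta_b\}$ be the set of users who can refuse to explore.

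**Step 1: a Markov chain.** Let $b\in F$. Duality for (3) at $z=0$ gives weights $w_c\ge0$, $c\in S\setminus\{b\}$, such that

$$\sum_cw_c\beta_c\ge\beta_b\qquad\text{and}\qquad\sum_cw_cK_{c,d}\le K_{b,d}\quad\text{for all }d\ne b.$$

Scale $w$ down so that the first inequality is an equality, and put $P_{b,c}=w_c\beta_c/\beta_b$ and $P_{b,b}=0$. Making the states of $S\setminus F$ absorbing defines a Markov chain on $S$. With $h_d(b)=K_{b,d}/\beta_b$, we have

$$h_d(b)\ge\sum_cP_{b,c}\,h_d(c)\qquad\text{for }b\in F,\ d\ne b.\tag{8}$$

**Step 2: the chain leaves $F$ almost surely.** Otherwise $F$ contains a recurrent class. This class has two distinct states $b,d$, because $P_{b,b}=0$ on $F$. Start the chain at $b$ and stop it when it hits $d$. By (8), $h_d$ of the stopped chain is a bounded supermartingale, so $h_d(b)\ge h_d(d)$. Symmetrically, $h_b(d)\ge h_b(b)$. Multiplying gives $K_{b,d}K_{d,b}\ge K_{b,b}K_{d,d}$, which contradicts (1).

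**Step 3: the rate vector.** Put $n=0$ on $F$. Brouwer's theorem on the box $\prod_{b\in S\setminus F}[0,\beta_b/K_{b,b}]$ gives a solution of

$$K_{b,b}\,n_b=\Big(\beta_b-\sum_{c\ne b}K_{b,c}n_c\Big)_+\qquad(b\in S\setminus F).$$

Let $u(b)=(Kn)_b/\beta_b=\sum_{d\in S\setminus F}n_dh_d(b)$. Then $u\ge1$ outside $F$, and $u\ge Pu$ on $F$ by (8). By Step 2 and optional stopping, $u\ge1$ on all of $S$.

Finally, if $n_b>0$, then $b\notin F$ and $(Kn)_b=\beta_b$. So $n$ is feasible in (4), and $n_b\le v_b$. ∎

## Appendix C. The guarded rule and the plans

**Lemma 15 (Guarded rule).** Let $b$ follow the guarded rule from some fixed time on, and let the other users behave arbitrarily. Let $\nu\in\overline{\mathcal D}_\omega$ and $b\in S_a$.

(i) $N_{a,b}(T)\le Q_{a,b}(T)+C\log T+W$ for all $T$, where $C$ is a constant and $W$ is integrable.

(ii) Almost surely, for every $\eta>0$, all but finitely many index pulls of $a$ by $b$ occur at times $t+1$ with $J_{a,b}(t)\le(1+\eta)\log N_b(t)$.

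*Proof.* The argument adapts those of Honda and Takemura (2015) and SMM. Take $\delta>0$ smaller than every mean and than a quarter of every positive gap. Let $\rho$ be the largest $s$ at which some couple has $|\hat\mu^s-\mu|>\delta$, or $0$ if there is none. It is integrable by Hoeffding's inequality.

Fix an optimal arm $a^\star$ of $b$, and set

$$W_c=\sum_{s\ge1}\mathbf 1\{\hat\mu^s_{a^\star,c}<\mu_{a^\star,c}-\delta\}\;s\,\exp\big(s\,\mathrm{kl}(\hat\mu^s_{a^\star,c}|\mu_{a^\star,c}-\delta)\big).$$

We have $\mathbb P(\hat\mu^s=x)\le e^{-s\,\mathrm{kl}(x|\mu)}$, and $\mathrm{kl}(x|\mu)-\mathrm{kl}(x|\mu-\delta)\ge2\delta^2$ for $x\le\mu-\delta$. So $\mathbb EW_c\le\sum_ss(s+1)e^{-2s\delta^2}<\infty$. By independence of the tables, $\Pi=\prod_c(1+W_c)$ is integrable.

Consider an index pull of $a$ at time $t+1$ with $s=N_{a,b}(t)>\max(\rho,\Pi)$. For every arm $a'$,

$$\log s\le I_{a,b}\le I_{a',b}.$$

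So every leader has at least $s$ pulls and is $\delta$-accurate. Also $I_{a,b}\le\log N_b(t)$.

Suppose that a leader is sub-optimal. Then $\hat\mu_b^\star\le\mu^\star_b-3\delta$, and $a^\star$ is not a leader. Moreover $\hat\mu^\star_b-\omega_{b,c}\le\mu_{a^\star,c}-\delta$ for all $c$. Hence $s\le e^{I_{a^\star,b}}\le\Pi$, a contradiction.

The leaders are therefore optimal, and $\hat\mu^\star_b-\hat\mu_{a,b}\ge2\delta$. Pinsker's inequality gives $8\delta^2s\le I_{a,b}\le\log t$. Considering the last pull of $a$ up to time $T$ proves (i).

For (ii), suppose that there are infinitely many index pulls of $a$. Along them $s\to\infty$, so $\hat\mu_b^\star\to\mu_b^\star$. For each $c$ with $K^a_{b,c}>0$, either $N_{a,c}$ stays bounded or $\mathrm{kl}^+(\hat\mu_{a,c}|\hat\mu^\star_b-\omega_{b,c})\to K^a_{b,c}$. Hence $J_{a,b}(t)\le(1+o(1))I_{a,b}+O(1)$, and (ii) follows. ∎

**Proof of Lemma 8.** The domain of a semi-algebraic map splits into finitely many locally closed cells, on each of which the map is continuous (van den Dries, 1998, Chapter 3). Exhaust each cell by compact sets. The domain then becomes an increasing union of compact sets on each of which the restriction of the map is continuous.

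The same holds for $f$ as a function of its coordinates in $\theta$, because $(K,\Delta,\beta)$ depends continuously on $\theta$. Call the compact sets $C_i$. Choose a bounded, nonnegative, globally defined Lipschitz map $\psi_i$ within $1/i$ of $f$ on $C_i$, and put $\psi_0=0$.

Let $f_k=\psi_{i(k)}$, where $i(k)\to\infty$ so slowly that the bound and the Lipschitz constant of $f_k$ are at most $\log k$. For large $k$, the supremum in the lemma is at most $1/i(k)+k^{-1/8}\log k$. ∎

## Appendix D. Proof of Theorem 9 (main result)

The quotas never exceed $\sqrt k+k\log k$. By Lemma 15(i), all the strategies are safe from any history.

Fix a finite history, an admissible sequence, $\nu\in\mathcal D_\omega$ and a user $b$. Put $n=\phi(K,\Delta,\beta)$ and $r_b=\sum_a\Delta_{a,b}n_{a,b}\le V_b$. After the history, all users other than $b$ comply with the algorithm. User $b$ either complies or uses another strategy whose regret against them is subpolynomial on $\overline{\mathcal D}_\omega$.

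We show that compliance gives $R_b/\log T\to r_b$, and that every deviation gives $\limsup R_b/\log T\ge r_b$.

### D.1 Quotas and estimates

A user makes fewer than $k^2$ quota pulls by time $T_k$, for large $k$. If user $c$ complies during $(T_{k-L},T_k]$, then by (6) it makes an index pull in that interval, at a moment when all its quotas are met. Therefore

$$N_{a,c}(T_k)\ge Q^{k-L}_{a,c}\ge\max\big(\sqrt{k-L},\ Q^k_{a,c}-O(\log k)\big)\qquad\text{for all }a.\tag{9}$$

Call stage $k$ *accurate* if, at time $T_{k-1}$, the following estimates are within $k^{-1/8}$ of their true values: all $\hat y_c$, all $\hat\beta_c$, and every $\hat\mu_{a,c}$ based on at least $\sqrt k/2$ samples.

**Lemma 16 (Reliable estimators).** Stage $k$ is inaccurate with probability $O(k^{-2})$. Hence almost surely all but finitely many stages are accurate.

*Proof.* Admissibility gives $\hat\beta_c-\beta_c=O(1/k)$. For each couple, Hoeffding's inequality bounds the probability of failure by $\sum_{s\ge\sqrt k/2}2e^{-2sk^{-1/4}}=O(k^{-2})$. The most pulled arm of $c$ has at least $N_c(T_{k-1})/|\mathcal A|$ samples. By Markov's inequality it is sub-optimal with probability $O(R_c(\nu,T_{k-1})/N_c(T_{k-1}))$, which is exponentially small in $k$. ∎

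**Lemma 17 (Quotas are not overshot).** Let $c\in S_a$ comply. Almost surely the following holds. Suppose that along some sequence $\kappa\to\infty$, uniformly in $k\le\kappa$,

$$N_{a,d}(T_k)\ge Q^k_{a,d}-o(\kappa)\ \ \forall d\in S_a,\qquad(K^aQ^k_a)_c\ge\beta_ck-o(\kappa).\tag{10}$$

Then $N_{a,c}(T_k)\le Q^k_{a,c}+o(\kappa)$ uniformly in $k\le\kappa$.

*Proof.* Fix $\eta>0$. Consider the last pull of $a$ by $c$ up to time $T_k$, made at time $t+1$ in stage $i\le k$. If it is a quota pull, then $N_{a,c}(T_k)\le Q^k_{a,c}+1$. If it belongs to the initial history or is one of the exceptions in Lemma 15(ii), then $N_{a,c}(T_k)=O(1)$.

Otherwise, Lemma 15(ii) and (10) at stage $i-1$ give

$$(1+\eta)\beta_ci+O(1)\ \ge\ J_{a,c}(t)\ \ge\ \beta_ci+K^a_{c,c}\big(N_{a,c}(t)-Q^{i-1}_{a,c}\big)-o(\kappa).$$

So $N_{a,c}(T_k)\le Q^k_{a,c}+\eta\kappa/K^a_{c,c}+o(\kappa)$, and $\eta$ is arbitrary. ∎

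### D.2 Regret under compliance

If $b$ complies, any sanction caused by the initial history ends at a fixed time, and all later stages are cooperative. By (9), every couple has at least $\sqrt k/2$ samples at the start of stage $k$, for large $k$.

Lemmas 8 and 16 give $p^k\to n$ almost surely. The convergence also holds in $L^1$, because $p^k\le\log k$ on inaccurate stages. Hence $Q^k/k\to n$ in both senses.

By (9) and (2), condition (10) holds along all integers $\kappa$. Lemma 17 and (9) then give $N_{a,c}(T_k)/k\to n_{a,c}$ almost surely for every sub-optimal couple. Lemma 15(i) makes these ratios uniformly integrable, so they also converge in $L^1$. Monotonicity of the counts extends both limits to all $T$. In particular $R_b/\log T\to r_b$.

### D.3 Regret under a deviation

Call an epoch *steady* if it lies entirely under a sanction against $b$, or if it is entirely cooperative and contains no departure.

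Sanctions end only at the ends of epochs. So, beyond finitely many initial epochs, an epoch $j$ that is not steady contains a departure of $b$ in a cooperative stage. The epochs $j+1,\dots,2j$ are then steady. Hence only $O(\log\ell)$ of the first $\ell$ epochs are not steady.

Let $X_j=\sum_a\Delta_{a,b}N_{a,b}(T_{\kappa_j})/\kappa_j$. We claim that almost surely

$$X_j\ge r_b-o(1)\quad\text{along the steady epochs}.\tag{11}$$

We argue on the almost sure event on which Proposition 4 for user $b$ and Lemmas 16 and 17 hold. The quotas inherited from earlier epochs are $O(\kappa_{j-1}\log\kappa_{j-1})=o(\kappa_j)$.

**Cooperative epochs.** Everybody complies during the epoch. By (9) and Lemma 8, $p^k=n+o(1)$ in all its stages except possibly the first $L$. By (9) again, $N_{a,b}(T_{\kappa_j})\ge n_{a,b}\kappa_j-o(\kappa_j)$. This gives (11).

**Epochs under sanction.** Fix an arm $a$ with $b\in S_a$ and $v_{a,b}>0$, so that $g_{a,b}(0)<\beta_b$. Write $\overline n=\overline n^{a,b}$ and $\underline n=\underline n^{a,b}$.

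In a paid stage, $N_{a,b}(T_{k-1})\ge\sqrt{k-1}$. With (9), this shows that all the arguments of $\overline n$ are accurately estimated, so $p^k_a=\overline n+o(1)$. In an unpaid stage $p^k_a=\underline n+o(1)$, because $\underline n$ does not depend on $\mu_{a,b}$.

For $k\le\kappa_j$, let $s_1(k)$ and $s_0(k)$ count the paid and unpaid stages of the epoch up to $k$. Uniformly in $k\le\kappa_j$,

$$Q^k_a=s_1(k)\,\overline n+s_0(k)\,\underline n+o(\kappa_j),\qquad s_1(k)+s_0(k)=k-o(\kappa_j).\tag{12}$$

We have $\overline n_b=v_{a,b}$ and $\underline n_b=0$. Applying the definition of a paid stage to the last one up to $k$, if there is one, gives

$$N_{a,b}(T_k)\ge s_1(k)\,v_{a,b}-o(\kappa_j)=Q^k_{a,b}-o(\kappa_j).\tag{13}$$

Both $\overline n$ and $\underline n$ satisfy the constraint of every $c\in S_a\setminus\{b\}$. So (9), (12) and (13) give (10) for each such $c$. By Lemma 17,

$$N_{a,c}(T_k)\le Q^k_{a,c}+o(\kappa_j)\qquad(c\in S_a\setminus\{b\},\ k\le\kappa_j).$$

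Suppose that the epoch has an unpaid stage, and let $k+1$ be the last one. Then $N_{a,b}(T_k)<Q^k_{a,b}$ as well, so

$$J_{a,b}(T_k)\le(K^aQ^k_a)_b+o(\kappa_j)\le s_1(k)\,\beta_b+s_0(k)\,g_{a,b}(0)+o(\kappa_j).$$

On the other hand, Proposition 4 gives $J_{a,b}(T_k)\ge\beta_bk-o(\kappa_j)$. Since $g_{a,b}(0)<\beta_b$, this forces $s_0(k)=o(\kappa_j)$.

Thus only $o(\kappa_j)$ stages of the epoch are unpaid, and (13) gives $N_{a,b}(T_{\kappa_j})\ge v_{a,b}\kappa_j-o(\kappa_j)$. Summing over the arms, $X_j\ge V_b-o(1)\ge r_b-o(1)$. This proves (11).

**Conclusion.** The $X_j$ are nonnegative and the steady epochs have density one. So $\liminf_\ell\frac1\ell\sum_{j\le\ell}X_j\ge r_b$ almost surely. By Fatou's lemma,

$$\limsup_T\frac{R_b(\nu,T)}{\log T}\ \ge\ \limsup_j\mathbb E X_j\ \ge\ \liminf_\ell\mathbb E\Big[\frac1\ell\sum_{j\le\ell}X_j\Big]\ \ge\ r_b.\qquad∎$$

### D.4 Proof of Corollary 10

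If $\omega$ separates users, Proposition 7 provides a selection and Theorem 9 provides an equilibrium.

Otherwise, the equivalence relation $\omega_{b,c}=0$ has a class $G$ with at least two users. Take round robin. Give every user mean $1/2$ on the first arm and $1/2-\delta$ on the others, where $\delta\in(0,1/2)$ is smaller than every positive weight. This configuration lies in $\mathcal D_\omega$.

For each sub-optimal arm, the users of $G$ have identical rows in $K^a$, supported on $G$. Hence $g_{a,b}(0)\ge1$ and $V_b=0$ for all $b\in G$. Then (5) forces $n=0$ on $G$, which violates (2). So $\mathcal E_\omega(\mathbf 1,\nu)$ is empty, and by Corollary 6 there is no equilibrium. ∎

## Appendix E. Proofs for Section 4

### E.1 Proof of Proposition 11

We use the following theorem of Martínez et al. (1994). Let $K$ be symmetric and nonnegative with positive diagonal. Suppose that $K_{b,c}\ge\min(K_{b,d},K_{d,c})$ for all $b,c,d$, and that $K_{b,b}>K_{b,c}$ for $c\ne b$. Then $K$ is invertible, and $K^{-1}$ has nonpositive off-diagonal entries and positive row sums.

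Fix a sub-optimal arm $a$. The entry $K^a_{b,c}$ is a nonincreasing function of $\omega_{b,c}$ with a strict maximum at $0$, so the theorem applies to $K=K^a$. Let $e_a=K^{-1}\mathbf 1\ge0$.

If $n\ge0$ and $Kn\ge\mathbf 1$, then $\sum_bn_b=e_a^\top Kn\ge\sum_be_{a,b}$. So the rate vector $(e_a)_a$ has cost $C^\star_\omega$.

If $n$ is feasible in (4), then

$$n_b-e_{a,b}=\sum_c(K^{-1})_{b,c}\big((Kn)_c-1\big)\le0.$$

So $v_{a,b}\le e_{a,b}$ and $\sum_bV_b\le C^\star_\omega$. Every point of $\mathcal E_\omega$ therefore has cost $C^\star_\omega$, and Corollary 6 concludes. ∎

### E.2 Proofs of Propositions 12 and 13

**Proposition 12(i).** On $[1/4,3/4]$ we have $2(u-x)^2\le\mathrm{kl}(x|u)\le\frac83(u-x)^2$. Also $\mu_b^\star-\omega_{b,c}-\mu_{a,c}\le\min(\Delta_{a,b},\Delta_{a,c})$. Hence $K^a_{b,c}\le\frac83\Delta_{a,b}\Delta_{a,c}$. For $b\in S_a$, any $n$ satisfying (2) has

$$\sum_c\Delta_{a,c}n_{a,c}\ge\frac{3}{8\Delta_{a,b}}\ge\frac34\cdot\frac{\Delta_{a,b}}{K^a_{b,b}}\ge\frac34\Delta_{a,b}v_{a,b}.$$

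Summing over $a$ gives $V_b\le\frac43C^\star_\omega$ for every $b$, and Corollary 6 concludes.

In the two examples only the first arm is sub-optimal, with gap $0.1$, so (5) reads $n_b\le v_b$. Put $q(u)=\mathrm{kl}(0.3|u)$. To six decimals, $\mathrm{kl}(0.5|0.6)=0.020411$ and:

| $u$ | 0.31 | 0.34 | 0.37 | 0.39 | 0.40 |
|---|---|---|---|---|---|
| $q(u)$ | 0.000235 | 0.003639 | 0.010836 | 0.017626 | 0.021601 |

In both examples a leaf informs only itself, and a pull by a hub gives evidence $q(0.37)$ to each leaf. The configurations lie in $\mathcal D_\omega$.

**Proposition 12(ii).** Under $\omega_{0.23}$ nobody else informs a hub, so each hub has $n_h=v_h=1/q(0.4)$. Since $2q(0.37)>q(0.4)$, the leaves have $v=0$. The polytope is a single point, of cost $0.2/q(0.4)<10$. This point still satisfies (2) after the weight is lowered, which bounds $C^\star_\omega$.

After the change, the hubs give each other evidence $q(0.39)$ per pull. The inequalities $(Kn)_{h_1}\le1\le(Kn)_{h_2}$ imply $n_{h_2}\ge n_{h_1}$. So (4) gives $v_h\le1/(q(0.4)+q(0.39))$ for both hubs. A leaf then receives at most $2q(0.37)/(q(0.4)+q(0.39))<0.56$ from the hubs. Its own cost is at least $0.1\cdot0.44/\mathrm{kl}(0.5|0.6)>2$. ∎

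**Proposition 13.** Add a user $p$ with means $(0.3,0.4)$. Use weight $0.06$ between $p$ and each hub, $0.12$ between the hubs, $0.29$ between $p$ and each leaf, and $0.23$ elsewhere. These weights form a metric. The hubs do not inform each other. Put $r=q(0.34)/q(0.4)\approx0.1685$.

The other hub alone can cover both itself and $p$, and the leaves can cover themselves. So a hub has $g_h(z)=q(0.4)z$ and $v_h=1/q(0.4)$. Also $g_p(0)=2r<1$.

Take $n_h=1/q(0.4)$ for both hubs, $n_p=(1-2r)/q(0.4)$, and zero on the leaves. This vector satisfies (2), with equality at $p$, so $n_p\le v_p$ by (4). It lies in $\mathcal E_\omega$ and has cost $0.1(3-2r)/q(0.4)<13$.

In a static rate vector, each of these three users has rate at most $1/q(0.4)$, and so receives at most $2r<1$ from the others. All three therefore explore, and their constraints are tight. Solving gives

$$q(0.4)\,n_h=\frac{1-r}{1-2r^2}<0.882,\qquad q(0.4)\,n_p=\frac{1-2r}{1-2r^2}<0.704.$$

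A leaf receives $2q(0.37)n_h+q(0.31)n_p<0.895$. Its own cost exceeds $0.1\cdot0.105/\mathrm{kl}(0.5|0.6)>1/2$. ∎

### E.3 Proof of Proposition 14

Since $x_d<y_b-\alpha$ for all $b,d$, the configuration lies in $\mathcal D_\omega$. For $n\in\mathbb R_+^{\mathcal B}$ write

$$(Kn)_b=G_n(y_b)+\delta_bn_b,\qquad G_n(y)=\sum_dn_d\,\mathrm{kl}(x_d|y-\alpha),\qquad\delta_b=\mathrm{kl}(x_b|y_b)-\mathrm{kl}(x_b|y_b-\alpha).$$

There is a constant $M$ such that the $\delta_b$, the entries of $K$, and the values and derivatives of $y\mapsto\mathrm{kl}(x_d|y-\alpha)$ on $[y_0,y_0+\alpha]$ all lie in $[1/M,M]$.

Let $H=\{d:y_d\le y_0+m^{-1/2}\}$. With probability tending to one, $|H|\ge\sqrt m/(2\alpha)$. The other counts below are binomial too, and their bounds hold in the same sense.

**(i)** Suppose that $v_b>0$, and let $n$ be a maximizer of (4). Then $(Kn)_b=1\le(Kn)_d$ for all $d$. Hence $\sum_dn_d\in[1/M,M]$ and $G_n'\in[M^{-2},M^2]$. Some $d\in H$ has $n_d\le M/|H|$, and for this $d$,

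$$\frac{M^2}{|H|}\ge\delta_dn_d\ge\delta_bv_b+G_n(y_b)-G_n(y_d)\ge\frac{v_b}M+\frac{y_b-y_0}{M^2}-\frac{M^2}{\sqrt m}.$$

So $v_b\le C_1/\sqrt m$ and $y_b\le y_0+C_1/\sqrt m$ for a constant $C_1$.

The set $U$ of users who satisfy the last inequality has $O(\sqrt m)$ elements. Every $n\in\mathcal E_\omega$ is supported on $U$, has entries at most $C_1/\sqrt m$, and has total mass at least $1/M$. This proves (i).

**(ii)** By (i), $C^{\rm eq}_\omega=O(1)$. Also $C^\star_\omega\ge\alpha/M$, which gives the upper bound.

For the lower bound, put $u=y_0-\alpha$ and

$$\pi(x)=\frac{y_0-x}{\mathrm{kl}(x|u)}=\frac{y_0-x}{u-x}\cdot\frac{u-x}{\mathrm{kl}(x|u)}.$$

The first factor is strictly increasing, and the second is nondecreasing by convexity of $\mathrm{kl}(\cdot|u)$. So $\pi$ is strictly increasing on $[x_0,x_0+\alpha]$.

A single user $d$ with rate $1/\mathrm{kl}(x_d|u)$ satisfies all the constraints (2). Taking $(x_d,y_d)$ closest to $(x_0,y_0)$ gives $C^\star_\omega\le\pi(x_0)+o(1)$ in probability.

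Now let $n\in\mathcal E_\omega$ and $w_b=n_b\,\mathrm{kl}(x_b|u)$. The constraint of any user of $H$, together with the bounds from (i), gives $\sum_bw_b\ge1-O(m^{-1/2})$. For fixed $\epsilon\in(0,\alpha)$, at most $2C_1\epsilon\sqrt m/\alpha^2$ users of $U$ have $x_b\le x_0+\epsilon$. Choose $\epsilon$ so small that their total weight $w$ is at most $1/2$. The cost of $n$ is then at least

$$\sum_bw_b\,\pi(x_b)\ge\tfrac12\pi(x_0)+\tfrac12\pi(x_0+\epsilon)-o(1),$$

which exceeds $\pi(x_0)$ by a positive constant. ∎
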